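# Strong convergence for almost all step sizes in inconsistent split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity forward–backward algorithm of Zhu, Tang and Chang in a separable Hilbert space, without assuming that the underlying problem has a solution. The fixed points of the iteration operator may then move with the step sizes $w_n=(\lambda_n,\gamma_n)$. If $w_n\to w$, standard perturbation arguments require $|w_n-w|$ to be summable or $o(\alpha_n)$, where $\alpha_n$ is the viscosity weight. We show that less is needed at almost every admissible $w$ whose operator has a fixed point. If the outer mapping is averaged, then $|w_n-w|=O(\alpha_n^{3/4})$ gives strong convergence, and $\sum|w_n-w|^{4/3}<\infty$ gives weak convergence without the viscosity term. If it is only nonexpansive, the tolerance is $O(\alpha_n)$ for parameters of bounded variation, and it reaches $O(\alpha_n^{1/2})$ for slowly varying parameters. Examples in $\ell^2$ show that the exponent $4/3$ is optimal, and that the other orders are optimal for $\alpha_n=1/(n+2)$. The exceptional null set cannot be removed.

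**MSC:** 47H05; 47H09; 47H10; 47J25

**Keywords:** Split feasibility; Inconsistent problems; Maximal monotone operators; Variable step sizes; Strong convergence theorems

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a convex set whose image under a linear operator lies in another convex set. Later authors replaced these sets by zero sets of monotone operators and fixed point sets of nonexpansive mappings [2–4]. Zhu, Tang and Chang [5] considered the problem of finding $x^*\in H_1$ such that

$$0\in Ax^*+Bx^*,\qquad Lx^*\in F(T),\qquad x^*\in F(S).\tag{1.1}$$

Here $A:H_1\to H_1$ is $\beta$-inverse strongly monotone, $B:H_1\to2^{H_1}$ is maximal monotone, $L:H_1\to H_2$ is bounded and linear, and $T:H_2\to H_2$ and $S:H_1\to H_1$ are nonexpansive. For a pair of step sizes $w=(\lambda,\gamma)$, put

$$U_w=J^B_\lambda\bigl(I-\lambda A-\gamma L^*(I-T)L\bigr),\qquad G_w=SU_w .$$

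Their algorithm, with a contraction $f$, reads

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)G_{w_n}x_n.\tag{1.2}$$

They proved strong convergence when (1.1) is solvable, under control conditions that include bounded variation of $\{\alpha_n\}$ and $\{w_n\}$. For $S=I$, Suwannaprapa, Petrot and Suantai [4] had proved, also in the solvable case, the weak convergence of

$$x_{n+1}=G_{w_n}x_n.\tag{1.3}$$

Solvability is often unknown in advance (see the survey [6]), and without it the two step sizes take on a new role. For example, if $S=I$, then $F(G_w)$ is the set of zeros of $A+B+(\gamma/\lambda)L^*(I-T)L$, so changing the step sizes changes the problem. Dependence of this kind can be very irregular. Komisarski and Paszkiewicz [7] showed that the parameters for which a product of relaxed projections has a fixed point can form any $F_\sigma$ subset of $[0,1]$ containing $0$.

The bounded variation assumed in [5] forces $w_n$ to converge to some $w$, but at no particular speed. This suggests the following question.

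*If (1.1) has no solution, how fast must the step sizes settle for (1.2) to reach the same limit as with the constant step sizes $w$?*

The standard approach treats $G_{w_n}x_n-G_wx_n$ as an error of size $|w_n-w|$. It requires this error to be summable or $o(\alpha_n)$ for (1.2), and summable for (1.3); see [8–11] for such perturbation results. Cortild and Peypouquet [12] treat operators without a common fixed point by following moving fixed points, under hypotheses on how the fixed point sets approach their limit.

The purpose of this paper is to answer the question for almost every $w$, with no hypothesis on the motion of the sets $F(G_w)$. Let $H_1$ be separable, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For almost every admissible $w$ with $F(G_w)\ne\emptyset$ we prove the following.

- If $S$ is averaged, then $o(\alpha_n)$ can be replaced by $O(\alpha_n^{3/4})$, and $\ell^1$ by $\ell^{4/3}$ (Theorems 3.6 and 3.7).
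- If $S$ is only nonexpansive, then (1.2) tolerates $O(\alpha_n)$ under bounded variation, and up to $O(\alpha_n^{1/2})$ under bounds on the increments of the parameters (Theorem 3.6).

Theorem 3.9 shows that these orders are optimal in $\ell^2$, with $\alpha_n=1/(n+2)$ in the case of (1.2).

The main step is to show that the residuals at the fixed points define a monotone operator on the plane of step sizes. It replaces the concave value function of parametric optimization, which is not available here. We apply Mignot's differentiability theorem [13] to this operator and then use moving reference points, an idea also found in [12].

## 2 Preliminaries

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $H=H_1$ is separable, and $A,B,L,T,S$ are as in (1.1), with $L\neq0$. We write $F(\cdot)$ for the fixed point set, $P_D$ for the metric projection onto $D$, and $J^B_\lambda=(I+\lambda B)^{-1}$.

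An operator $A$ is $\beta$-inverse strongly monotone ($\beta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$. The operator

$$C:=L^*(I-T)L$$

is $\frac1{2\|L\|^2}$-ism [3]. A mapping is $\nu$-averaged, where $0<\nu<1$, if it equals $(1-\nu)I+\nu N$ with $N$ nonexpansive. We have

$$\|Sx-Sy\|^2\le\|x-y\|^2-c_S\|(x-Sx)-(y-Sy)\|^2\tag{2.1}$$

with $c_S\ge0$, and we take $c_S>0$ when $S$ is averaged.

The plane carries the norm $|(\lambda,\gamma)|=|\lambda|+|\gamma|$, its usual inner product and Lebesgue measure. The admissible step sizes form the triangle

$$\Delta=\Bigl\{(\lambda,\gamma):\ \lambda,\gamma>0,\ \ \frac{\lambda}{2\beta}+\gamma\|L\|^2<1\Bigr\},$$

which contains the rectangle used in [5]. Put

$$F_w=F(G_w),\qquad \Sigma=\{w\in\Delta:F_w\ne\emptyset\}.$$

The letter $K$ denotes constants that may change from line to line. Standard facts about nonexpansive mappings can be found in [15].

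**Lemma 2.1** ([15]) *If $G:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Gx_n\to0$, then $x\in F(G)$.*

**Lemma 2.2** ([13]; see also [14, Theorem 3.2]) *Let $\mathcal M:\mathbb R^2\to2^{\mathbb R^2}$ be monotone. For almost every $w$ in its domain, $\mathcal Mw$ is a singleton $\{a\}$, and there is $K$ such that $|a'-a|\le K|v-w|$ for all $v$ near $w$ and all $a'\in\mathcal Mv$.*

This follows from the almost everywhere differentiability of a maximal monotone extension of $\mathcal M$.

**Lemma 2.3** ([16, 17]) *Let $a_n,\sigma_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$, $\sum\sigma_n<\infty$, and*

$$a_{n+1}\le(1-t_n)a_n+t_nb_n+\sigma_n\quad\text{for all large }n.$$

(a) *If $\limsup b_n\le b$ with $b\ge0$, then $\limsup a_n\le b$.*

(b) *If $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$, then $a_n\to0$.*

Part (a) is Xu's lemma applied to $(a_n-b)_+$. Part (b) is the lemma of Saejung and Yotkaew applied to $a_n+\sum_{k\ge n}\sigma_k$.

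## 3 Main results

For $v=(\lambda,\gamma)\in\Delta$ and $x\in H$, let

$$u=U_vx,\qquad p=\frac{x-u-\gamma Cx}{\lambda},\qquad q=Cx .$$

Define the linear operator $R=R(v,x):\mathbb R^2\to H$ and the vector $g=g(v,x)\in\mathbb R^2$ by

$$R\,(e_1,e_2)=e_1p+e_2q,\qquad g=R^*u=(\langle p,u\rangle,\langle q,u\rangle),$$

and put $\|R\|=\|p\|+\|q\|$. Note that $Rv=x-u$ and $p-Ax\in Bu$. The same objects for a second pair $(v',x')$ carry primes.

**Lemma 3.1** *Let $W\subset\Delta$ be compact. There are constants $c,K>0$ and $\mu\ge0$, with $\mu>0$ if $S$ is averaged, such that the following holds for $v,v'\in W$ and $x,x'\in H$. With $d=(x-u)-(x'-u')$,*

$$\|u-u'\|^2\le\|x-x'\|^2-c\bigl(\|d\|^2+\|q-q'\|^2\bigr)-2\langle R'(v-v'),u-u'\rangle.\tag{3.1}$$

*The mappings $U_v$ and $G_v$ are nonexpansive, and*

$$\|u\|+\|R\|\le K(1+\|x\|),\qquad\|U_vx-U_{v'}x\|\le K|v-v'|(1+\|x\|).\tag{3.2}$$

*If $x'\in F_{v'}$, then*

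$$\|G_vx-x'\|^2\le\|x-x'\|^2-\mu\|x-G_vx\|^2-2\langle v-v',R'^*u-g'\rangle.\tag{3.3}$$

*Proof* Put $\vartheta=\lambda/(2\beta)+\gamma\|L\|^2<1$ and

$$k=\lambda(Ax-Ax')+\gamma(q-q'),\qquad Q=\lambda\beta\|Ax-Ax'\|^2+\frac{\gamma}{2\|L\|^2}\|q-q'\|^2 .$$

Then $\langle k,x-x'\rangle\ge Q$, and $\|k\|^2\le2\vartheta Q$ by the Cauchy–Schwarz inequality. Since $B$ is monotone,

$$2\langle(R-R')v,u-u'\rangle\ge2\langle k,x-x'-d\rangle\ge2Q-\sqrt\vartheta\,(2Q+\|d\|^2).$$

Insert this and $d=(R-R')v+R'(v-v')$ into the identity

$$\|x-x'\|^2=\|u-u'\|^2+2\langle d,u-u'\rangle+\|d\|^2.$$

We obtain

$$\|x-x'\|^2\ge\|u-u'\|^2+(1-\sqrt\vartheta)(2Q+\|d\|^2)+2\langle R'(v-v'),u-u'\rangle,$$

which gives (3.1).

Taking $v=v'$ proves nonexpansiveness. Taking $x=x'$ gives $\|U_vx-U_{v'}x\|\le2\|R(v',x)\||v-v'|$. With $x=0$ and $v'$ fixed, this shows that $U_v0$ is bounded on $W$. Both parts of (3.2) follow.

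If $x'=Su'$, then $d+(u-Su)-(u'-Su')=x-G_vx$. Hence (2.1) and (3.1) give (3.3) with $\mu=\frac12\min\{c,c_S\}$. □

For $a\in H$ and $r>0$, let

$$E(a,r)=\{v\in\Delta:\ \|z-a\|\le r\text{ for some }z\in F_v\}.$$

By (3.2), weak compactness and Lemma 2.1, this set is closed in $\Delta$. In particular, $\Sigma$ is measurable.

**Definition 3.2** A point $w\in\Sigma$ is *regular* if the following hold for every $z\in F_w$.

(R1) For every $\delta>0$, $w$ is a Lebesgue density point of $E(z,\delta)$.

(R2) There is $K$ such that, for all $v$ near $w$ and all $z'\in F_v$ with $\|z'-z\|\le1$,

$$\|R(v,z')-R(w,z)\|+|g(v,z')-g(w,z)|\le K|v-w|.$$

Regularity depends only on the data $A,B,L,T,S$.

**Lemma 3.3** *Almost every point of $\Sigma$ is regular.*

*Proof* Let $a$ range over a countable dense subset of $H$ and $r$ over the positive rationals. Discard the points of each $E(a,r)$ that are not density points of it; these form a null set. Given a remaining $w$, a point $z\in F_w$ and $\delta>0$, choose $a,r$ with $\|z-a\|\le r\le\delta/2$. Then $w\in E(a,r)\subset E(z,\delta)$, which proves (R1).

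For (R2), fix a closed ball $W\subset\Delta$ and $r\in\mathbb N$. Let $v,v'\in W$, $x\in F_v$ and $x'\in F_{v'}$, with $\|x\|,\|x'\|\le r$. Since $\|x-x'\|=\|Su-Su'\|\le\|u-u'\|$, inequality (3.1) gives

$$c\bigl(\|d\|^2+\|q-q'\|^2\bigr)\le-2\langle R'(v-v'),u-u'\rangle .$$

The identity $\lambda(p-p')=d-\gamma(q-q')-R'(v-v')$ and (3.2) give

$$\|R-R'\|^2\le K\bigl(\|d\|^2+\|q-q'\|^2+|v-v'|^2\bigr).$$

So, for some $c_1>0$,

$$\langle R'(v-v'),u-u'\rangle\le K|v-v'|^2-2c_1\|R-R'\|^2 .$$

On the other hand,

$$\langle v-v',g-g'\rangle=\langle(R-R')(v-v'),u\rangle+\langle R'(v-v'),u-u'\rangle .$$

As $u$ is bounded, the first term on the right is at most $c_1\|R-R'\|^2+K|v-v'|^2$. Therefore there is $K_1=K_1(W,r)$ with

$$\langle v-v',g-g'\rangle+c_1\|R-R'\|^2\le K_1\langle v-v',v-v'\rangle.\tag{3.4}$$

It follows that

$$\mathcal Mv=\{K_1v-g(v,x):x\in F_v,\ \|x\|\le r\},\qquad v\in W,$$

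is a monotone operator on the plane.

By Lemma 2.2, for almost every $w$ in its domain we have $|g(v,z')-g(w,z)|\le K|v-w|$ whenever $v$ is near $w$ and $z\in F_w$, $z'\in F_v$ have norm at most $r$. Then (3.4) gives the same bound for $\|R(v,z')-R(w,z)\|$. Discarding these null sets for all $r\in\mathbb N$ and all balls $W$ with rational center and radius proves (R2). □

Points $v$ near a regular point need not belong to $\Sigma$. The next lemma provides a substitute for a fixed point of $G_v$ at every such $v$.

**Lemma 3.4** *Let $w$ be regular and $z\in F_w$. There is $\mu\ge0$, positive if $S$ is averaged, with the following property. For every $\eta\in(0,1]$ and every sufficiently small $h>0$, there is an $(\eta/h)$-Lipschitz mapping $Z_h:\{v:|v-w|\le h\}\to H$ such that $Z_h(w)=z$ and, for all $x\in H$,*

$$\|G_vx-Z_h(v)\|^2\le\|x-Z_h(v)\|^2-\mu\|x-G_vx\|^2+\eta h|v-w|(1+\|x\|).\tag{3.5}$$

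*Proof* Let $W\subset\Delta$ be a closed ball about $w$ on which (R2) holds, and take $\mu$ from Lemma 3.1. By (R2) and (3.2) there is $K_0$ such that

$$\bigl|\bigl(R(v',z')^*u-g(v',z')\bigr)-\bigl(R(w,z)^*u-g(w,z)\bigr)\bigr|\le K_0|v'-w|(1+\|x\|)\tag{3.6}$$

whenever $v,v'\in W$, $u=U_vx$, $z'\in F_{v'}$ and $\|z'-z\|\le1$. Fix a positive integer $m\ge24K_0/\eta$, and put $\delta=\eta/(4m)$ and $\ell=h/m$.

Consider the balls of radius $\ell/4$ centered at $w+\ell j$, where $j\in\mathbb Z^2$ and $0<|j|\le2m+2$. Each fills a fixed proportion of the ball of radius $(2m+3)\ell$ about $w$. For small $h$ they all lie in $W$ and, by (R1), they all meet $E(z,\delta)$. So we can choose

$$v^j=w+\ell(j+r^j),\quad|r^j|\le\tfrac14,\qquad z^j\in F_{v^j},\quad\|z^j-z\|\le\delta .$$

Put $v^0=w$ and $z^0=z$, and let $r^j=0$ for $j=0$ and for $|j|>2m+2$.

Let $\chi(t)=(1-|t|)_+$ and $t_j(\xi)=\chi(\xi_1-j_1)\chi(\xi_2-j_2)$ for $\xi\in\mathbb R^2$. These bilinear interpolation weights satisfy

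$$\sum_jt_j(\xi)=1,\quad\sum_jt_j(\xi)j=\xi,\quad\sum_jt_j(\xi)|j|=|\xi|,\quad\sum_j|t_j(\xi)-t_j(\xi')|\le2|\xi-\xi'|.$$

The mapping $\Phi(\xi)=\xi+\sum_jt_j(\xi)r^j$ fixes $0$ and differs from the identity by a $\frac12$-Lipschitz mapping. Hence it is a bijection of $\mathbb R^2$ with a $2$-Lipschitz inverse. For $|v-w|\le h$, define

$$\xi=\Phi^{-1}\bigl((v-w)/\ell\bigr),\qquad Z_h(v)=\sum_jt_j(\xi)z^j .$$

Since $|\xi|\le2|v-w|/\ell\le2m$, only indices with $|j|\le2m+2$ occur. Clearly $Z_h(w)=z$, and $Z_h$ is Lipschitz with constant $4\delta/\ell=\eta/h$.

By construction, $\sum_jt_j(\xi)v^j=v$. If $t_j(\xi)\neq0$, then $|v-v^j|\le3\ell$ and $|v^j-w|\le2\ell|j|$. Thus

$$\sum_jt_j(\xi)|v-v^j||v^j-w|\le6\ell^2|\xi|\le12\ell|v-w|.$$

Put $\Lambda_j=R(v^j,z^j)^*U_vx-g(v^j,z^j)$. By (3.6),

$$-2\sum_jt_j(\xi)\langle v-v^j,\Lambda_j\rangle=-2\sum_jt_j(\xi)\langle v-v^j,\Lambda_j-\Lambda_0\rangle\le24K_0\ell|v-w|(1+\|x\|).$$

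Now apply (3.3) with $(v',x')=(v^j,z^j)$ and average with the weights $t_j(\xi)$. The expression $\|G_vx-y\|^2-\|x-y\|^2$ is affine in $y$, and $24K_0\ell\le\eta h$. This gives (3.5). □

**Corollary 3.5** *Let $S$ be averaged, let $w$ be regular and let $z\in F_w$. For every $\eta>0$, all $v$ sufficiently close to $w$ and all $x\in H$,*

$$\|G_vx-z\|^2\le\|x-z\|^2-\frac\mu2\|x-G_vx\|^2+\eta|v-w|^{4/3}(1+\|x\|).\tag{3.7}$$

*Proof* For $v=w$, use (3.3). Otherwise apply Lemma 3.4 with a parameter $\eta'$ and with $h=|v-w|^{1/3}$. Then $\|Z_h(v)-z\|\le\eta'|v-w|^{2/3}$. Replacing $Z_h(v)$ by $z$ in (3.5) adds to the right side the term

$$2\langle G_vx-x,Z_h(v)-z\rangle\le\frac\mu2\|x-G_vx\|^2+\frac{2\eta'^2}{\mu}|v-w|^{4/3}.$$

It remains to choose $\eta'$ with $\eta'+2\eta'^2/\mu\le\eta$. □

**Theorem 3.6** *Let $w$ be a regular point of $\Sigma$, as almost every point of $\Sigma$ is. Let $f:H\to H$ be a contraction, and let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that $\{w_n\}\subset\Delta$ and that one of the following holds:*

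(i) *$S$ is averaged, and either $|w_n-w|=O(\alpha_n^{3/4})$ or $\sum|w_n-w|^{4/3}<\infty$;*

(ii) *for some $s\in[\frac12,1)$,*

$$|w_n-w|=O(\alpha_n^s),\qquad|w_{n+1}-w_n|=O(\alpha_n^{2-s}),\qquad|\alpha_{n+1}-\alpha_n|=O(\alpha_n^2);$$

(iii) *$|w_n-w|=O(\alpha_n)$, $\sum|w_{n+1}-w_n|<\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

*Then, for every $x_0\in H$, the sequence (1.2) converges strongly to the unique point $z$ with $z=P_{F_w}f(z)$.*

*Proof* Let $\rho<1$ be the contraction constant of $f$, and put $y_n=G_{w_n}x_n$. Note that $w_n\to w$ in all cases. The constants $K$ below are independent of $n$ and $\eta$.

*Step 1: reference points.* We claim that for each $\eta\in(0,1]$ there are points $z_n$ and a summable sequence $\sigma_n\ge0$ such that, with $\varepsilon_n=K\eta\alpha_n+\sigma_n$ and for all large $n$,

$$\|z_n-z\|\le\eta,\qquad\|z_{n+1}-z_n\|\le\varepsilon_n,\tag{3.8}$$

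$$\|y_n-z_n\|^2\le\|x_n-z_n\|^2-\frac\mu2\|x_n-y_n\|^2+\varepsilon_n(1+\|x_n\|).\tag{3.9}$$

In case (i), take $z_n=z$ and use (3.7), with $\sigma_n=0$ or $\sigma_n=|w_n-w|^{4/3}$, respectively.

In case (iii), fix $h\le1$ small enough for Lemma 3.4. Take $z_n=Z_h(w_n)$ and $\sigma_n=\eta|w_{n+1}-w_n|/h$.

In case (ii), let $|w_n-w|\le K_2\alpha_n^s$ with $K_2>0$. Put $h_n=4K_2\alpha_n^{1-s}$ and $\tau_n=\log_2h_n$. Then $h_n\to0$, $|w_n-w|\le h_n/4$ and $|\tau_{n+1}-\tau_n|\le K\alpha_n$. For large $n$ define

$$z_n=\sum_{k\in\mathbb Z}\chi(\tau_n-k)\,Z_{2^k}(w_n).$$

Only scales with $h_n/2<2^k<2h_n$ occur. For large $n$, both $w_n$ and $w_{n+1}$ lie in the domains of these $Z_{2^k}$. Averaging (3.5) gives (3.9), because $2h_n|w_n-w|\le8K_2^2\alpha_n$. Since $\|Z_{2^k}(\cdot)-z\|\le\eta$, we have $\|z_n-z\|\le\eta$ and

$$\|z_{n+1}-z_n\|\le2\eta|\tau_{n+1}-\tau_n|+\frac{2\eta}{h_n}|w_{n+1}-w_n|\le K\eta\alpha_n .$$

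This proves the claim.

*Step 2: boundedness.* Take $\eta=1$ and $r_n=\max\{1,\|x_n-z_n\|\}$. Since $1+\|x_n\|\le Kr_n$, inequality (3.9) gives $\|y_n-z_n\|\le r_n+K\varepsilon_n$. Also $\|f(x_n)-z_n\|\le\rho r_n+K$. Hence

$$\|x_{n+1}-z_{n+1}\|\le\bigl(1-(1-\rho)\alpha_n\bigr)r_n+K\alpha_n+K\sigma_n .$$

So $r_{n+1}\le\max\{r_n,K/(1-\rho)\}+K\sigma_n$ for large $n$. Thus $\{x_n\}$, $\{y_n\}$ and $\{f(x_n)\}$ are bounded.

*Step 3: the basic recursion.* Let $\eta\in(0,1]$ be arbitrary, and put

$$a_n=\|x_n-z_n\|^2,\qquad b_n=2\langle f(z)-z,x_{n+1}-z\rangle.$$

The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and convexity give

$$\|x_{n+1}-z_n\|^2\le(1-\alpha_n)\|y_n-z_n\|^2+\alpha_n\rho^2a_n+2\alpha_n\langle f(z_n)-z_n,x_{n+1}-z_n\rangle .$$

By (3.8), (3.9) and Step 2, for large $n$,

$$a_{n+1}\le\bigl(1-(1-\rho^2)\alpha_n\bigr)a_n-\frac\mu4\|x_n-y_n\|^2+\alpha_n(b_n+K\eta)+K\sigma_n.\tag{3.10}$$

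Moreover, for every subsequence,

$$\|x_{n_k}-y_{n_k}\|\to0\quad\Longrightarrow\quad\limsup_kb_{n_k}\le0.\tag{3.11}$$

Indeed, in that case $x_{n_k+1}-x_{n_k}\to0$, and $x_{n_k}-G_wx_{n_k}\to0$ by (3.2). By Lemma 2.1, every weak cluster point $\hat x$ of $\{x_{n_k+1}\}$ lies in $F_w$. It therefore satisfies $\langle f(z)-z,\hat x-z\rangle\le0$.

*Step 4: case (i).* Here $a_n=\|x_n-z\|^2$ and $\sigma_n$ do not depend on $\eta$. So (3.10) remains true with $\eta$ replaced by a suitable sequence $\eta_n\to0$. If $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$, then (3.10) and $\mu>0$ give $\|x_{n_k}-y_{n_k}\|\to0$. Now (3.11) and Lemma 2.3(b) yield $a_n\to0$.

*Step 5: cases (ii) and (iii).* By (1.2) and (3.2),

$$\|x_{n+2}-x_{n+1}\|\le\bigl(1-(1-\rho)\alpha_{n+1}\bigr)\|x_{n+1}-x_n\|+K\bigl(|\alpha_{n+1}-\alpha_n|+|w_{n+1}-w_n|\bigr).$$

The last term is $o(\alpha_{n+1})$ in case (ii) and summable in case (iii). Lemma 2.3(a) gives $x_{n+1}-x_n\to0$, and hence $x_n-y_n\to0$. By (3.10), (3.11) and Lemma 2.3(a), $\limsup a_n\le K\eta$. Therefore

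$$\limsup_{n\to\infty}\|x_n-z\|\le\sqrt{K\eta}+\eta.$$

Letting $\eta\to0$ finishes the proof. □

For example, let $\alpha_n=1/(n+2)$ and $w_n=w+(n+2)^{-t}e\in\Delta$, with a fixed nonzero $e\in\mathbb R^2$. Condition (ii) holds for every $t\ge\frac12$, whereas the standard perturbation conditions require $t>1$.

**Theorem 3.7** *Let $\{w_n\}\subset\Delta$ converge to $w\in\Delta$.*

(a) *If $w\notin\Sigma$, then the sequence (1.3) is unbounded, and so is (1.2) whenever $\alpha_n\to0$.*

(b) *If $S$ is averaged, $w$ is a regular point of $\Sigma$ and $\sum|w_n-w|^{4/3}<\infty$, then (1.3) converges weakly to a point of $F_w$.*

*Proof* (a) Suppose that $\{x_n\}$ is bounded. Then $x_{n+1}-G_wx_n\to0$. Let $a$ be the asymptotic center of $\{x_n\}$, that is, the unique minimizer of $y\mapsto\limsup\|x_n-y\|$. Since $\limsup\|x_{n+1}-G_wa\|\le\limsup\|x_n-a\|$, we get $G_wa=a$, a contradiction.

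(b) Let $z\in F_w$, $a_n=\|x_n-z\|^2$ and $\sigma_n=|w_n-w|^{4/3}$. By (3.7), for large $n$,

$$a_{n+1}\le(1+K\sigma_n)a_n-\frac\mu2\|x_n-x_{n+1}\|^2+K\sigma_n .$$

So $\{a_n\}$ converges and $x_n-x_{n+1}\to0$. By (3.2) and Lemma 2.1, all weak cluster points of $\{x_n\}$ lie in $F_w$. Opial's lemma [15] gives the conclusion. □

We turn to optimality. The building block is a slow rotation that resonates with a small oscillation of $\gamma_n$. We regard $X=\mathbb R\times\mathbb C$ as a three-dimensional real Hilbert space.

**Lemma 3.8** *Let $s\in[\frac12,1]$, let $M\ge16$ be an integer, and put $D=\{(0,y)\in X:|y|\le M\}$. There is a constant $K_M$ with the following property. For every sufficiently large integer $m$ there are mappings $S:X\to D$ and $T:X\to X$, a set $\Gamma\subset(0,1)$, and real numbers $\epsilon_n$ vanishing unless $m<n<2m$, such that:*

(a) *$T$ is firmly nonexpansive and fixes $(4,0)$, while $S$ is nonexpansive, fixes $0$, and is $\frac34$-averaged if $s\le\frac34$;*

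(b) *$(0,1)\setminus\Gamma$ has measure at most $8/M$, and for $\gamma\in\Gamma$ the mapping $G_\gamma=S((1-\gamma)I+\gamma T)$ has a fixed point of norm at most $1$;*

(c) *$|\epsilon_n|\le K_Mm^{-s}$, $|\epsilon_{n+1}-\epsilon_n|\le K_Mm^{s-2}$ and $\sum|\epsilon_{n+1}-\epsilon_n|\le22/M$;*

(d) *if $\gamma\in\Gamma$, $x_m\in D$ and*

$$x_{n+1}=(1-\alpha_n)G_{\gamma+\epsilon_n}x_n,\qquad0\le\alpha_n\le\tfrac1m,\qquad0<\gamma+\epsilon_n<1$$

*for $m\le n<2m$, then $\|x_n\|>M/2$ for some $n\in[m,2m]$.*

*Proof* Let $\nu=\frac12$ if $s\le\frac34$, and $\nu=1$ otherwise. Put

$$r=8M^2+\lceil M^{-9}m^{2s-1}\rceil,\qquad\varphi=\frac{\pi r}m,\qquad\theta=\frac\varphi\nu,\qquad\zeta=1-\nu+\nu e^{i\theta},$$

$$\ell=\sqrt{2M^3\theta},\qquad\kappa=\frac{\ell}{4M^3},\qquad\epsilon=\frac{11M}{\kappa m}.$$

Then $\theta=2\kappa\ell$. For large $m$ we have $\theta\le\frac12M^{-7}$, and also $\theta^2\le1/m$ if $s\le\frac34$. Consequently,

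$$\ell\le M^{-2},\quad\epsilon=\frac{22M\ell}{\theta m}\le\frac\ell M,\quad\zeta=|\zeta|e^{i\varphi},\quad0\le1-|\zeta|\le\frac1m,\quad|1-\zeta|\ge\frac\theta4.\tag{3.12}$$

(a) For $j\in\mathbb Z$, let $I_j=\{\xi:|\xi-j\ell|\le(\frac12-\frac1M)\ell\}$. Define

$$N(\xi,y)=\bigl(0,\ e^{i\theta}y-\nu^{-1}\zeta\kappa j\ell\bigr),\qquad\xi\in I_j,\ |y|\le M .$$

If $\xi\in I_j$, $\xi'\in I_{j'}$ and $k=|j-j'|$, then $|\xi-\xi'|\ge2k\ell/M$ and

$$\|N(\xi,y)-N(\xi',y')\|^2\le|y-y'|^2+8M\kappa\ell k+4\kappa^2\ell^2k^2\le|y-y'|^2+\frac{4k^2\ell^2}{M^2}.$$

So $N$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension to $X$. Put

$$S=P_D\bigl((1-\nu)I+\nu N\bigr).$$

For $\nu=\frac12$ this is a composition of two firmly nonexpansive mappings, hence $\frac34$-averaged. Let $b=(1,\kappa)$, and let $T$ be the proximity operator of $x\mapsto(4-\langle b,x\rangle)_+$. Then (a) holds.

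(b) On $D$ we have $\langle b,x+b\rangle<4$, so $Tx=x+b$ there. Hence

$$G_\gamma(0,y)=\bigl(0,\ \zeta(y+\kappa(\gamma-j\ell))\bigr)\qquad\text{for }\gamma\in I_j\cap(0,1),\ |y|\le M-1.\tag{3.13}$$

Let $\Gamma$ consist of the $\gamma\in(0,1)$ with $|\gamma-j\ell|\le(\frac12-\frac2M)\ell$ for some $j$. Its complement in $(0,1)$ has measure at most $\lceil1/\ell\rceil\cdot4\ell/M\le8/M$. For $\gamma\in\Gamma$, the point $(0,y_*)$ with

$$y_*=\frac{\zeta\kappa(\gamma-j\ell)}{1-\zeta}$$

satisfies $|y_*|\le2\kappa\ell/\theta=1$ and is fixed by $G_\gamma$.

(c) Let $\epsilon_n=\epsilon\sin((n-m)\varphi)$ for $m\le n\le2m$, and $\epsilon_n=0$ otherwise. The sine vanishes at both endpoints. The ratio $\theta/m^{2s-2}$ lies between two positive constants depending only on $M$. Hence $\epsilon\le K_Mm^{-s}$ and $|\epsilon_{n+1}-\epsilon_n|\le\epsilon\theta\le K_Mm^{s-2}$. The total variation is at most $m\epsilon\theta=22M\ell\le22/M$.

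(d) All $x_n$ lie in $D$, so we may write $x_n=(0,y_n)$. Suppose that $|y_n|\le M/2$ for $m\le n\le2m$. By (3.12), $\gamma$ and $\gamma+\epsilon_n$ lie in the same interval $I_j$. By (3.13), the numbers $d_n=y_n-y_*$ satisfy

$$d_{n+1}=(1-\alpha_n)\zeta(d_n+\kappa\epsilon_n)-\alpha_ny_* .$$

Since $|d_n+\kappa\epsilon_n|\le M$ and $|(1-\alpha_n)\zeta-e^{i\varphi}|\le2/m$,

$$\bigl|d_{n+1}-e^{i\varphi}(d_n+\kappa\epsilon_n)\bigr|\le3M/m .$$

Multiply the expression inside the modulus by $e^{-i(n+1-m)\varphi}$ and sum over $m\le n<2m$. The sum telescopes and gives

$$\kappa\epsilon\,\Bigl|\sum_{k=0}^{m-1}e^{-ik\varphi}\sin k\varphi\Bigr|\le|d_m|+|d_{2m}|+3M\le5M .$$

Because $\varphi=\pi r/m$ with $0<r<m$, the imaginary part of the last sum is $-\sum_k\sin^2k\varphi=-m/2$. So the left side is at least $\kappa\epsilon m/2=11M/2$, a contradiction. □

**Theorem 3.9** *Let $s\in[\frac12,1]$, and let $\omega_n>0$ with $\omega_n\to\infty$. Take $H_1=H_2=\ell^2$, $A=B=0$, $\beta=1$ and $L=I$. There are a firmly nonexpansive $T$ and a nonexpansive $S$, each having a fixed point and with $S$ averaged if $s\le\frac34$, for which the following holds.*

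*For almost every $w\in\Delta$, the set $F_w$ is nonempty, and there is $\{w_n\}\subset\Delta$ with*

$$|w_n-w|\le\frac{\omega_n}{(n+2)^{s}},\qquad|w_{n+1}-w_n|\le\frac{\omega_n}{(n+2)^{2-s}},\qquad\sum|w_{n+1}-w_n|<\infty,\qquad w_n\to w,$$

*such that the sequence (1.2), with $\alpha_n=1/(n+2)$, $f=0$ and $x_0=0$, is unbounded. The sequence (1.3) with $x_0=0$ is unbounded as well.*

*Proof* For $k\ge2$, apply Lemma 3.8 with $M_k=4^k$ and $m=m_k$. Choose the $m_k$ so large that $m_{k+1}>2m_k$ and $\omega_n\ge8K_{M_k}$ for all $n\ge m_k$. Denote the resulting objects by $S_k,T_k,\Gamma_k,\epsilon^{(k)}_n$. On the Hilbert sum $\bigoplus_{k\ge2}X\cong\ell^2$, define

$$S(x^k)_k=\bigl(2^{-k}S_k(2^kx^k)\bigr)_k,\qquad T(x^k)_k=\bigl(2^{-k}T_k(2^kx^k)\bigr)_k .$$

These formulas fix $0$ and $(2^{-k}(4,0))_k$, respectively, and are nonexpansive in each component. So they define mappings of $\ell^2$ into itself with the stated properties.

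By Lemma 3.8(b) and the Borel–Cantelli lemma, almost every $w=(\lambda,\gamma)\in\Delta$ has $\gamma\in\Gamma_k$ for all $k\ge k_0$, for some $k_0$. For such $k$, the $k$th component of $G_w$ has a fixed point of norm at most $2^{-k}$. The other components have fixed points by Brouwer's theorem. Thus $F_w\ne\emptyset$.

Put

$$\lambda_n=\lambda,\qquad\gamma_n=\gamma+\sum_{k\ge k_0}\epsilon_n^{(k)}.$$

The summands have disjoint supports and $|\epsilon_n^{(k)}|\le22/M_k$. So $w_n\to w$, and all $w_n$ lie in $\Delta$ once $k_0$ is large enough. The three bounds follow from Lemma 3.8(c), since $n+2\le4m_k$ for $n\le2m_k$.

Finally, in both iterations Lemma 3.8(d) applies to $2^k$ times the $k$th component of $x_n$. For each $k\ge k_0$ it gives an index $n$ with $\|x_n\|>2^{-k}M_k/2=2^{k-1}$. □

**Remark 3.10** Theorem 3.9 has the following consequences.

1. The cases $s=\frac34$ and $s=1$ show that the bounds $O(\alpha_n^{3/4})$ in (i) and $O(\alpha_n)$ in (iii) cannot be multiplied by any factor tending to infinity. The case $s\in[\frac12,1)$ shows the same for the two bounds on $\{w_n\}$ in (ii), taken together.
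2. The case $s=1$, $\omega_n=\log(n+2)$ shows that averagedness cannot be dropped from (i), even under bounded variation.
3. For $s=\frac34$ and $\omega_n=\log(n+2)$, we have $\sum|w_n-w|^p<\infty$ for every $p>\frac43$. So the exponent $\frac43$ in Theorems 3.6 and 3.7 is optimal.

**Example 3.11** The exceptional null set cannot be omitted from Theorem 3.6. Let $H_1=H_2=\mathbb R$, $S=L=I$, $B=0$ and

$$Ax=P_{[-1,1]}(x+2),\qquad Tx=x-P_{[-1,1]}(x-2).$$

For $w=(\frac14,\frac14)$ we have $F_w=[-1,1]$, so $f=0$ gives $z=0$. Take $\alpha_n=1/(n+2)$ and $w_n=w+(0,\alpha_n/4)$. Conditions (i)–(iii) all hold. However, from $x_0=0$ we get $x_{n+1}=(1-\alpha_n)(x_n+\alpha_n/4)$, and hence $x_n\to\frac14\ne z$.

## 4 Applications

We now treat the three model problems of [5] without assuming that they are consistent. In this section $S=I$, $f$ is a contraction, $\{w_n\}\subset\Delta$, and $\{\alpha_n\}\subset(0,1)$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The exceptional null sets do not depend on $f$, $x_0$ or the parameter sequences.

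### 4.1 Application to variational inequality problem

Let $D\subset H$ be nonempty, closed and convex, and let $B$ be its normal cone operator. Then $J_\lambda^B=P_D$, and $F_w$ is the set of $x^*\in D$ such that

$$\bigl\langle\lambda Ax^*+\gamma L^*(I-T)Lx^*,\,x-x^*\bigr\rangle\ge0,\qquad\forall x\in D.\tag{4.1}$$

**Theorem 4.1** *Let $D$ be bounded. For almost every $w\in\Delta$, the condition $|w_n-w|=O(\alpha_n^{3/4})$ implies that (1.2) converges strongly to the solution $z=P_{F_w}f(z)$ of (4.1).*

*Proof* Each $G_w$ is a nonexpansive mapping of $D$ into itself, so $\Sigma=\Delta$ by Browder's fixed point theorem. Apply Theorem 3.6(i). □

### 4.2 Application to convex minimization problem

Let $D$ and $B$ be as above, with $D$ possibly unbounded. Let $A=\nabla\phi$, where $\phi$ is convex with a $\frac1\beta$-Lipschitz gradient. Let $T$ be the proximity operator of a proper lower semicontinuous convex function $\psi_0$. Then $C=\nabla\psi$, where

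$$\psi(x)=\min_y\{\psi_0(y)+\tfrac12\|Lx-y\|^2\},$$

and $F_w$ is the set of minimizers of $\Psi_w=\lambda\phi+\gamma\psi$ over $D$. In this setting the exponent $\frac34$ improves, with no condition on the increments of $w_n$.

**Theorem 4.2** *For almost every $w\in\Sigma$ with $\lambda/\beta+\gamma\|L\|^2<1$, the condition $|w_n-w|=o(\alpha_n^{1/2})$ implies that (1.2) converges strongly to $z=P_{F_w}f(z)$.*

*Proof* The function $\mathcal V(v)=\inf_D\Psi_v$ is concave on $\Delta$ and finite on $\Sigma$. The convex set on which it is finite has a null boundary. By Alexandrov's theorem (see [14]), $\mathcal V$ therefore has a second order expansion at almost every $w\in\Sigma$. The linear function $v\mapsto\Psi_v(z)$ majorizes $\mathcal V$ and agrees with it at $w$. Hence $\Psi_v(z)-\mathcal V(v)=O(|v-w|^2)$ at such a point.

There is $\mu>0$ such that $\nabla\Psi_v$ is $(1-\mu)$-Lipschitz for all $v$ near $w$. The standard inequality for a projected gradient step gives

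$$\begin{aligned}\|G_vx-z\|^2&\le\|x-z\|^2-\mu\|x-G_vx\|^2+2\bigl(\Psi_v(z)-\Psi_v(G_vx)\bigr)\\&\le\|x-z\|^2-\mu\|x-G_vx\|^2+K|v-w|^2.\end{aligned}$$

So (3.8) and (3.9) hold with $z_n=z$ and $\sigma_n=0$. Steps 2–4 in the proof of Theorem 3.6 now apply unchanged. □

### 4.3 Application to split common fixed point problem

Let $V:H\to H$ be nonexpansive, and take $A=I-V$, $\beta=\frac12$ and $B=0$. Then (1.3) becomes

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nVx_n-\gamma_nL^*(I-T)Lx_n.\tag{4.2}$$

**Theorem 4.3** *For almost every $w=(\lambda,\gamma)$ with $\lambda,\gamma>0$ and $\lambda+\gamma\|L\|^2<1$, the following holds whenever $\sum|w_n-w|^{4/3}<\infty$. If the equation*

$$\lambda(x-Vx)+\gamma L^*(I-T)Lx=0$$

*has a solution, then (4.2) converges weakly to a solution. Otherwise (4.2) is unbounded.*

*Proof* The solution set of the equation is $F_w$, and $S=I$ is averaged. Apply Lemma 3.3 and Theorem 3.7. □
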